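# Optimal $\ell_\infty$ Black-box Attacks with a Transfer-based Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_\infty$ black-box attacks that combine the gradients of a surrogate model with queries to the target model. Existing methods choose their queries to estimate the gradient well, and it is not known how close they come to the best possible attack. We determine the optimum over all adaptive attacks when the two losses are Gaussian landscapes of any fixed degree, transfer is weak, the query budget is sublinear in the dimension, and surrogate gradients are few compared with queries. The optimal loss is given by a one-dimensional formula of Parisi type, in which queries act as a cap on curvature. It is attained by an attack that runs a sequential test on every pixel and probes only the undecided ones. Every attack exceeds it with at most exponentially small probability. For a linear surrogate we solve the formula in closed form. When both losses are linear, the gain over pure transfer grows as the $2/3$ power of a small budget, while the gain of prior-guided isotropic sampling grows only linearly.

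## 1 Introduction

Small perturbations of an input can change the prediction of a neural network [17]. A black-box adversary has two sources of information for finding them. It can differentiate a surrogate model and rely on transfer, or it can query the target. Transfer is cheap but inaccurate, and queries are accurate but costly.

Cheng et al. [5] combined the two in the prior-guided random gradient-free (P-RGF) method. They bias random probes towards the transfer gradient and derive the bias that minimizes the error of one gradient estimate. This leaves open the question behind their work: **given a surrogate and $q$ queries, what is the best attack, and how much loss can it reach?** An attack may adapt every query to all earlier answers. On a nonlinear loss, the place where a query is made also determines what it is worth. Moreover, under the standard $\ell_\infty$ constraint, an accurate gradient estimate is not the same thing as a good perturbation.

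We answer this question exactly in a Gaussian model of the two losses. Our contributions are as follows.

- We give a formula for the optimal loss, together with an attack that attains it and a matching bound for all adaptive attacks with unlimited computation (Theorem 1).
- For a linear surrogate and a nonlinear target, we solve the formula in closed form (Theorem 4). The optimal attack clips the transfer gradient and never probes the pixels on which that gradient is large.
- We show that the sampling scheme of P-RGF can need an unbounded factor more queries than the optimum, whatever bias it uses and however the answers are processed (Section 4).

To our knowledge, the $\ell_\infty$ optimum with a transfer-based prior was not known even for linear losses.

## 2 Background

### 2.1 Adversarial setup

Let $x\in\mathbb R^D$ be the perturbation, and let $f(x)$ be the resulting increase in the loss of the target. We rescale the $\ell_\infty$ ball to
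$$\mathcal X=[-D^{-1/2},D^{-1/2}]^D,$$
whose vertices have unit Euclidean norm. An attack succeeds if it finds $x\in\mathcal X$ for which $f(x)$ exceeds the margin of the clean input. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.2 Black-box attacks based on both transferability and queries

Ilyas et al. [13] showed that standard gradient estimators are nearly optimal without priors, and proposed using priors to improve them. P-RGF [5] and its extension [8] use a surrogate gradient as the prior. Convergence guarantees for prior-guided methods are known for convex objectives [7] and for nonconvex ones [16]. The method of [6] uses the surrogate as the mean of a Gaussian process and has a regret bound. Our model is of the same kind. These results analyze particular methods and do not identify the optimum over all attacks.

Several strong $\ell_\infty$ attacks search directly for signs [1, 2]. The idea of measuring only undecided quantities goes back to sequential testing [19] and adaptive sensing [11]. A random walk that freezes coordinates at the faces of a cube appears in [14].

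### 2.3 Optimization of Gaussian landscapes

Gaussian polynomials on the cube are the mixed $p$-spin models, whose maximum is given by the zero-temperature Parisi formula [3]. With exact gradients, incremental message passing implements a scalar control problem [15, 9]. Huang and Sellke [12] proved a matching bound, in even models, for algorithms that are Lipschitz in the random coefficients. Gradient span algorithms on such landscapes have deterministic limits [4].

Our attack borrows the martingale iterates of [15, 9]. The new feature is that information about the target must be bought, and can be bought separately for each pixel. Our upper bound assumes no Lipschitz property. It uses a discrete form of Eldan's entropy-efficient measure decomposition [10].

## 3 Methodology

### 3.1 Gaussian attack framework

Let $\xi_0,\xi_1$ be polynomials with nonnegative coefficients and no constant term. Let $s_0$ and $r$ be independent centered Gaussian fields on $\mathbb R^D$ with
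$$\mathbb E\,s_0(x)s_0(y)=\frac{\xi_0(\langle x,y\rangle)}{D},\qquad \mathbb E\,r(x)r(y)=\frac{\xi_1(\langle x,y\rangle)}{D}.$$
The surrogate loss and the target loss are
$$s(x)=\frac{\langle v,x\rangle}{\sqrt D}+s_0(x),\qquad f(x)=\alpha\,s(x)+r(x).\tag{1}$$
The vector $v$ is known and deterministic. We assume that the empirical law of its entries converges in the Wasserstein distance $W_1$ to a law $\mu$ with finite first moment, and we write $V\sim\mu$. The residual $r$ is the part of the target that does not transfer. The parameter $\alpha$ sets the scale of the cosine similarity between the two gradients.

An **attack** knows $v,\alpha,\xi_0,\xi_1$. It evaluates $f$ at $q$ points and $(s,\nabla s)$ at $k$ points, and then outputs $x\in\mathcal X$. The points may lie anywhere and may be chosen adaptively, with private randomness and unlimited computation.

We let $D\to\infty$ with
$$\alpha\to0,\qquad N:=\alpha^2D\to\infty,\qquad q=\lfloor\theta N\rfloor,\tag{2}$$
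where $\theta>0$ is fixed. In this regime transfer and queries contribute on the same scale, and $q\ll D$. The latter is typical in practice: the attacks in [5] use hundreds of queries in dimensions above $10^5$.

### 3.2 The optimal attack value

Let $\zeta$ be standard normal. For a convex $1$-Lipschitz function $\Phi:\mathbb R\to\mathbb R$, define
$$
\begin{aligned}
\mathsf H_a\Phi(y)&=\mathbb E\,\Phi(y+\sqrt a\,\zeta),\\
\mathsf S_\gamma\Phi(y)&=\sup_{z\in\mathbb R}\Big\{\Phi(y+z)-\frac{z^2}{4\gamma}\Big\},\\
\mathsf Q_\kappa\Phi(y)&=\sup_{W:\ \mathbb EW=0}\Big\{\mathbb E\,\Phi(y+W)-\frac{\mathbb EW^2}{4\kappa}\Big\}.
\end{aligned}
$$
We take $\mathsf S_0$ and $\mathsf Q_0$ to be the identity, and we read $0/0$ as $0$. All three operators preserve convexity and the Lipschitz bound, and none decreases $\Phi$. The function $\mathsf Q_\kappa\Phi(y)-y^2/(4\kappa)$ is the concave envelope of $\Phi(y)-y^2/(4\kappa)$. Thus $\mathsf Q_\kappa\Phi$ is the least majorant of $\Phi$ with second derivative at most $1/(2\kappa)$.

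Fix $K\ge1$ and let $\tau_\ell=\ell/K$. Put $a_0=\xi_0'(0)$ and $a_\ell=\xi_0'(\tau_\ell)-\xi_0'(\tau_{\ell-1})$ for $\ell\ge1$. Given $\gamma_0,\dots,\gamma_{K-1}\ge0$ and $\nu>0$, put $\kappa_\ell=\xi_1'(\tau_\ell)/(4\nu)$ and
$$\Phi_K(y)=|y|,\qquad \Phi_\ell=\mathsf S_{\gamma_\ell}\mathsf H_{a_\ell}\mathsf Q_{\kappa_\ell}\Phi_{\ell+1}.\tag{3}$$
Finally, let
$$\mathcal P_K(\theta)=\inf_{\gamma,\nu}\Big\{\mathbb E\,\Phi_0(V)+\nu\theta-\sum_{\ell<K}\gamma_\ell\tau_\ell\Big\},\qquad \mathcal P(\theta)=\sup_K\mathcal P_K(\theta).\tag{4}$$
Below, $C$ denotes constants that depend only on $\xi_0,\xi_1,\theta$.

**Theorem 1.** (Proof in Appendix A.5) *We have $0\le\mathcal P(\theta)-\mathcal P_K(\theta)\le C/\sqrt K$. Under (1) and (2), the following hold for every $\eta>0$.*

*(a) Some attack with $q$ queries and a bounded number of surrogate gradients achieves $f(x)\ge\alpha(\mathcal P(\theta)-\eta)$ with probability tending to one.*

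*(b) There is $c>0$ such that, for large $D$, every attack with $q$ queries and $k\le cq$ surrogate gradients satisfies*
$$\Pr\big[f(x)\ge\alpha(\mathcal P(\theta)+\eta)\big]\le e^{-cq}.$$

**Remark.** Without $\mathsf Q$, recursion (3) discretizes the Parisi equation of [3, 9]. Queries add the constraint that the curvature at squared radius $t$ be at most $2\nu/\xi_1'(t)$, where $\nu$ is the price of a query. When $\xi_0=0$, the surrogate is completely known and the restriction on $k$ is vacuous.

### 3.3 Prior-guided sequential attack

We first describe what a single pixel does. A **strategy** with $K$ rounds consists of:

- a finite filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$, with $V\sim\mu$ measurable in $\mathcal F_0$;
- standard normal variables $Z_j$, with $Z_j$ measurable in $\mathcal F_j$ and independent of $\mathcal F_{j-1}$;
- an $\mathcal F_n$-measurable output $X\in[-1,1]$;
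- a fixed division of the steps $1,\dots,n$ into consecutive rounds $0,\dots,K-1$.

The first step of round $\ell$ is a *transfer step*, with weight $u_j=\sqrt{a_\ell}$. Its other steps are *query steps*, with weights $u_j=\sqrt{\xi_1'(\tau_\ell)}\,w_j$. Here $w_j\ge0$ is $\mathcal F_{j-1}$-measurable and takes finitely many values. We define
$$\text{value}=\mathbb E\Big[X\Big(V+\sum_ju_jZ_j\Big)\Big],\qquad \text{cost}=\mathbb E\sum_{\text{query steps}}w_j^2 .$$
Write $X_j=\mathbb E[X\mid\mathcal F_j]$ and $t_j=\mathbb EX_j^2$. Let $t^\ell$ be the value of $t_j$ just before round $\ell$ begins. The strategy is **feasible** if its cost is at most $\theta$ and $t^\ell\ge\tau_\ell$ for all $\ell$. The last condition says that the attack must move away from the clean input before it can learn about nonlinear terms.

**Lemma 1.** (Proof in Appendix A.2) *The supremum of the values of feasible $K$-round strategies is at least $\mathcal P_K(\theta)$.*

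Algorithm 1 runs one copy of a strategy on each pixel. A single random probe serves all active pixels at once, which is why far fewer than $D$ queries suffice.

> **Algorithm 1: Prior-guided sequential attack**
>
> **Input:** target $f$, surrogate $s$, and a feasible strategy.
>
> 1. Start one copy of the strategy per pixel, matching its $V$ with the entry of $v$.
> 2. For $j=1,\dots,n$, let $x_{j-1}$ be the vector of the values $X_{j-1}/\sqrt D$, and do the following.
>    - In a transfer step, evaluate $\nabla s(x_{j-1})$ and use its new part to form $Z_j\in\mathbb R^D$.
>    - In a query step, group the pixels by $w_j$. For each group $A$ with weight $w>0$, probe $r=f-\alpha s$ along $\lceil Nw^2|A|/D\rceil$ random directions supported on $A$. Rescale the resulting gradient estimate to form $Z_j$ on $A$.
>    - Advance each copy using its coordinate of $Z_j$.
> 3. Return $x_n$.

**Theorem 2.** (Proof and implementation details in Appendix A.3) *For every feasible strategy and every $\eta>0$, Algorithm 1 uses at most $q$ queries and $n$ surrogate gradients, and achieves $f(x_n)\ge\alpha(\mathrm{value}-\eta)$ with probability tending to one.*

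The main step of the paper is to show that no attack does better.

**Theorem 3.** (Proof in Appendix A.4) *Suppose that, along a sequence of dimensions, attacks with $q$ queries and $k=o(N)$ satisfy $\Pr[f(x)\ge\alpha m]\ge e^{-o(N)}$. Then $m\le\mathcal P_K(\theta)+C/\sqrt K$ for every $K$.*

### 3.4 Closed form for a linear surrogate

Let $\operatorname{clip}(y)$ be the point of $[-1,1]$ nearest to $y$.

**Theorem 4.** (Proof in Appendix A.6) *If $\xi_0=0$, then*
$$\mathcal P(\theta)=\sup_{c>0}\left\{\mathbb E\big[V\operatorname{clip}(V/c)\big]+\sqrt{\theta\Big(\xi_1(1)-\xi_1\big(\mathbb E\operatorname{clip}(V/c)^2\big)\Big)}\right\}.\tag{5}$$
*If also $\xi_1(t)=t$, then*
$$\mathcal P(\theta)=\mathbb E\max(|V|,c),\qquad\text{where } c>0 \text{ solves }\ \mathbb E(c^2-V^2)_+=\theta .\tag{6}$$

The corresponding attack is simple. It starts from the clipped transfer gradient, so pixels with $|v_i|\ge c$ are fixed at once. Every other pixel performs a random walk driven by the queries, and leaves the active set when it reaches a face of the cube. Eq. (6) is a water-filling rule: queries raise the evidence on every undecided pixel to the common level $c$.

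## 4 Comparison with isotropic sampling

Take the linear model $\xi_0=0$, $\xi_1(t)=t$. For every choice of bias, the $q$ probes of P-RGF at the clean input lie in the span of $v$ and $q$ independent uniformly random directions.

**Proposition 1.** (Proof in Appendix A.7) *In the linear model, an attack that observes $\nabla f$ only on this span has $\mathbb Ef(x)/\alpha\le\mathbb E|V+\sqrt\theta\,\zeta|+o(1)$. If $\mu$ has a density $p$ near $0$ that is continuous and positive at $0$, then as $\theta\to0$,*
$$\mathcal P(\theta)-\mathbb E|V|\sim p(0)^{1/3}\Big(\frac{3\theta}4\Big)^{2/3},\qquad \mathbb E|V+\sqrt\theta\,\zeta|-\mathbb E|V|\sim p(0)\,\theta .$$
*If $v=0$, then $\mathcal P(\theta)=\sqrt\theta$, while every non-adaptive attack has $\mathbb Ef(x)/\alpha\le\sqrt{2\theta/\pi}$.*

To improve on pure transfer by a small amount $\Delta$, isotropic sampling therefore needs a budget of order $\Delta$, and the optimal attack needs one of order $\Delta^{3/2}$. The gap remains visible at moderate budgets. For standard normal $V$ and $\theta=1$, Eq. (6) gives $c\approx1.30$ and $\mathcal P\approx1.39$, which isotropic sampling reaches only at $\theta\approx2.0$. Even without a prior, adaptivity saves a factor of at least $\pi/2$ in queries.

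## 5 Conclusion

We determined the optimal $\ell_\infty$ attack that combines a transfer-based prior with queries on Gaussian losses. The prior should be used to decide which pixels need no queries, and the budget should be spent sequentially on the rest. The results are asymptotic, and we have not tested the attack on trained networks. We leave open budgets proportional to $D$, and nonlinear surrogates that may be evaluated much more often than the target.

## References

[1] A. Al-Dujaili and U.-M. O'Reilly. Sign bits are all you need for black-box attacks. ICLR, 2020.

[2] M. Andriushchenko, F. Croce, N. Flammarion, and M. Hein. Square attack: a query-efficient black-box adversarial attack via random search. ECCV, 2020.

[3] A. Auffinger and W.-K. Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. Annals of Probability, 2017.

[4] F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. JMLR, 2026.

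[5] S. Cheng, Y. Dong, T. Pang, H. Su, and J. Zhu. Improving black-box adversarial attacks with a transfer-based prior. NeurIPS, 2019.

[6] S. Cheng, Y. Miao, Y. Dong, X. Yang, X.-S. Gao, and J. Zhu. Efficient black-box adversarial attacks via Bayesian optimization guided by a function prior. ICML, 2024.

[7] S. Cheng, G. Wu, and J. Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. NeurIPS, 2021.

[8] Y. Dong, S. Cheng, T. Pang, H. Su, and J. Zhu. Query-efficient black-box adversarial attacks guided by a transfer-based prior. IEEE TPAMI, 2022.

[9] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. Annals of Probability, 2021.

[10] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probability Theory and Related Fields, 2020.

[11] J. Haupt, R. Castro, and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Transactions on Information Theory, 2011.

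[12] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.

[13] A. Ilyas, L. Engstrom, and A. Madry. Prior convictions: black-box adversarial attacks with bandits and priors. ICLR, 2019.

[14] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM Journal on Computing, 2015.

[15] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. FOCS, 2019.

[16] A. Ryabchenko, J. Qian, and W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.

[17] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis, 1996.

[19] A. Wald. Sequential tests of statistical hypotheses. Annals of Mathematical Statistics, 1945.

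## A Proofs

### A.1 Gaussian representation

Write $\xi_i(t)=\sum_pc_{i,p}t^p$, and let $\varphi_i(x)=(\sqrt{c_{i,p}}\,x^{\otimes p})_p$. We regard $\varphi_0$ and $\varphi_1$ as taking values in orthogonal finite-dimensional spaces $\mathcal H_0$ and $\mathcal H_1$. Put $\varphi=\varphi_0+\varphi_1$ and $\xi=\xi_0+\xi_1$. With $G$ a standard Gaussian vector in $\mathcal H_0\oplus\mathcal H_1$, we can write
$$F(x):=\frac{f(x)}\alpha=\frac{\langle v,x\rangle}{\sqrt D}+\frac{\langle G,\varphi_0(x)\rangle}{\sqrt D}+\frac{\langle G,\varphi_1(x)\rangle}{\sqrt N}.$$
Differentiating $\langle\varphi_i(x),\varphi_i(y)\rangle=\xi_i(\langle x,y\rangle)$ gives
$$
\begin{aligned}
\langle\partial_u\varphi_i(x),\varphi_i(y)\rangle&=\xi_i'(\langle x,y\rangle)\langle u,y\rangle,\\
\langle\partial_u\varphi_i(x),\partial_{u'}\varphi_i(y)\rangle&=\xi_i'(\langle x,y\rangle)\langle u,u'\rangle+\xi_i''(\langle x,y\rangle)\langle u,y\rangle\langle u',x\rangle .
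\end{aligned}\tag{7}
$$

A *measurement of type $i$* is a number $G_j=\langle G,h_j\rangle$ with $h_j\in\mathcal H_i$. Suppose that orthonormal vectors $h_1,h_2,\dots$ are chosen adaptively. By Gaussian conditioning, the $G_j$ are independent standard normals, and given them $G$ is standard Gaussian on the orthogonal complement of the $h_j$.

Set $\rho_j=D^{-1/2}$ for type $0$ and $\rho_j=N^{-1/2}$ for type $1$. If $x\in\mathcal X$ is chosen from the measurements, then $F(x)$ is conditionally Gaussian with variance at most $C/N$ and mean
$$\hat F=\frac{\langle v,x\rangle}{\sqrt D}+\sum_j\rho_jG_j\langle h_j,\varphi(x)\rangle .\tag{8}$$

### A.2 Proof of Lemma 1

Two strategies can be padded with query steps of weight zero until their rounds agree, and then mixed by a coin in $\mathcal F_0$. So the vectors $(\text{value},\text{cost},t^0,\dots,t^{K-1})$ form a convex set. This set has a strictly feasible point: take $X$ to be a fair sign in $\mathcal F_0$ and all $w_j=0$. Feasible values are bounded, by Cauchy–Schwarz.

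By Lagrange duality, there are $\gamma_\ell\ge0$ and $\nu\ge0$ such that the supremum of feasible values equals the supremum, over all strategies, of
$$L=\text{value}+\sum_\ell\gamma_\ell(t^\ell-\tau_\ell)-\nu(\text{cost}-\theta).$$
The value of $L$ at $\nu=0$ is at least its value at any $\nu>0$ minus $\nu\theta$. It therefore suffices to prove, for $\nu>0$, that $\sup L$ is at least the expression in braces in (4).

We build a state $y$ that starts at $V$ and makes three moves in round $\ell$:

1. it adds a shift $z_\ell$ that is nearly optimal for $\mathsf S_{\gamma_\ell}$ in (3);
2. it adds $\sqrt{a_\ell}\,Z_j$, the transfer step;
3. it adds a centered variable $W_\ell$ that is nearly optimal for $\mathsf Q_{\kappa_\ell}$.

To make the choices, cut a long interval into finitely many short cells, use one choice per cell, and use zero outside the interval. All functions involved are $1$-Lipschitz, and $\mathsf S_\gamma\Phi-\Phi\le\gamma$ and $\mathsf Q_\kappa\Phi-\Phi\le\kappa$. So, working forward in time, each move can be made to lose arbitrarily little in expectation.

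The third move can be realized by query steps. By the Skorokhod embedding theorem, a centered $W$ with finite variance has the law of $B_\sigma$, for a Brownian motion $B$ and a stopping time $\sigma$ with $\mathbb E\sigma=\mathbb EW^2$. As $m\to\infty$,
$$\sum_{i=1}^{m^2}\mathbf 1\{\sigma>\tfrac{i-1}m\}\,\big(B_{i/m}-B_{(i-1)/m}\big)\longrightarrow B_\sigma\quad\text{in }L^2 .$$
Each summand is a query step. We use this sum as $W_\ell$, and its cost multiplied by $\nu$ is $\mathbb EW_\ell^2/(4\kappa_\ell)$.

Let $y_*$ be the final state. Telescoping (3), for any $\varepsilon>0$ we can arrange that
$$\mathbb E|y_*|-\sum_\ell\frac{\mathbb Ez_\ell^2}{4\gamma_\ell}-\nu\cdot\text{cost}\ge\mathbb E\Phi_0(V)-\varepsilon .$$
Take $X=\operatorname{sign}(y_*)$. Since $z_\ell$ is known at the start of round $\ell$, completing the square gives $\gamma_\ell t^\ell\ge\mathbb E[z_\ell X]-\mathbb Ez_\ell^2/(4\gamma_\ell)$. Also $\text{value}+\sum_\ell\mathbb E[z_\ell X]=\mathbb E|y_*|$. Hence $L\ge\mathbb E\Phi_0(V)+\nu\theta-\sum_\ell\gamma_\ell\tau_\ell-\varepsilon$. ∎

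### A.3 Proof of Theorem 2

Multiply each $w_j$ in round $\ell$ by $\sqrt{\xi_1'(\tau_\ell)/\xi_1'(t_{j-1})}$, which is at most $1$ by feasibility. The value then reads
$$\mathbb E[VX]+\sum_{\text{transfer}}\sqrt{a_\ell}\,\mathbb E[Z_jX]+\sum_{\text{query}}\sqrt{\xi_1'(t_{j-1})}\,\mathbb E[w_jZ_jX].\tag{9}$$
Next shrink the $w_j$ slightly, so that the cost is strictly below $\theta$. This changes (9) arbitrarily little. We first assume access to directional derivatives of $f$.

**Simulation.** Draw $V_1,\dots,V_D$ independently from $\mu$, and relabel the pixels so that $v$ has the same ordering. Then $D^{-1}\sum_i|v_i-V_i|\to0$ in probability. Relabeling does not change the law of $s_0$ or $r$.

Pixel $i$ starts from $V_i$ and draws $(X_0,w_1)$ from its conditional law. After receiving $Z_j$, it draws $(X_j,w_{j+1})$ from its conditional law given its history and $Z_j$. Every Gaussian vector extracted below is exactly $\mathcal N(0,\mathbf I_D)$ given everything used earlier. If an extraction is impossible or would exceed the budget, we use a private Gaussian vector instead.

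The pixels therefore run independent copies of the strategy, and the law of large numbers gives $\langle x_j,x_{j'}\rangle\to t_{\min(j,j')}$. It will follow that the fallback is used with vanishing probability. All limits below are in probability.

**Transfer steps.** Let $p_\ell$ be the iterate at the start of round $\ell$. Put $\sigma_0^2=\xi_0'(t^0)$ and $\sigma_\ell^2=\xi_0'(t^\ell)-\xi_0'(t^{\ell-1})$. Rounds with $\sigma_\ell=0$ extract nothing, and the indices $\ell,m$ below range over the other rounds.

The matrix $\Gamma=(\xi_0'(\langle p_\ell,p_m\rangle))$ converges to the positive definite matrix $(\xi_0'(t^{\min(\ell,m)}))$. Let $\beta$ be lower triangular with positive diagonal and $\beta\Gamma\beta^\top=\mathbf I$. Its row $\ell$ is known in round $\ell$. In that round we use the measurements along
$$\sum_{m\le\ell}\beta_{\ell m}\,\partial_u\varphi_0(p_m),$$
where $u$ runs through an orthonormal basis of the orthogonal complement of the iterates so far. These can be computed from the surrogate gradients. By (7), the vectors are orthonormal and orthogonal to those of earlier rounds.

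The answers form a standard Gaussian vector $\zeta_\ell^\perp$ in that complement. Adding private noise in the at most $n$ missing dimensions gives $\zeta_\ell\sim\mathcal N(0,\mathbf I_D)$.

Set $B(\xi_0'(t^\ell))=\sum_{m\le\ell}\sigma_m\zeta_m$, and interpolate with private Brownian bridges. This gives each pixel a Brownian motion. Since $t^\ell\ge\tau_\ell$, it is known up to time $\xi_0'(\tau_\ell)$ in round $\ell$. For the transfer step, let $\sqrt{a_\ell}\,Z_j$ be its increment over the interval of length $a_\ell$ ending at that time. If $a_\ell=0$, let $Z_j$ be private.

**Query steps.** Consider a group $A$ with weight $w>0$. Let $\mathcal U$ be the space of vectors supported on $A$ and orthogonal to all iterates and all earlier probe directions. Its codimension in $\mathbb R^A$ is at most $n+q=o(D)$, while $|A|/D\to\Pr[w_j=w]>0$.

Choose $d=\lceil Nw^2|A|/D\rceil$ uniformly random orthonormal directions $e_1,\dots,e_d\in\mathcal U$. Differentiating $f-\alpha s$ along $e_a$ gives the measurement $G_a$ along
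$$\partial_{e_a}\varphi_1(x_{j-1})\big/\sqrt{\xi_1'(\|x_{j-1}\|^2)} .$$
We use the fallback if $\xi_1'(\|x_{j-1}\|^2)<\xi_1'(t_{j-1})/2$. By (7), all these vectors are orthonormal, across all steps.

Given the past, $\hat g=\sum_aG_ae_a$ has a uniformly random direction in $\mathcal U$. Rescale it to an independent length with law $\chi_{\dim\mathcal U}$, and add private Gaussian noise on the rest of $\mathbb R^A$. The result is standard Gaussian on $\mathbb R^A$, and we use it as $Z_j$ there. Pixels with $w_j=0$ use private noise.

Let $\hat g_j$ be the sum of $\hat g$ over the groups. Since $\|\hat g\|^2/d\to1$ for each group,
$$\big\|\hat g_j/\sqrt N-(w_j\odot Z_j)/\sqrt D\big\|\to0,\tag{10}$$
where $\odot$ is the entrywise product. The total number of probes is $(\text{cost}+o(1))N$, which leaves room for $n$ further queries.

**Value.** The output $x=x_n$ depends on $G$ only through the measurements above. By (7) and (8), $F(x)-\hat F\to0$, where
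$$\hat F=\frac{\langle v,x\rangle}{\sqrt D}+\sum_\ell\Big(\sum_{m\le\ell}\beta_{\ell m}\xi_0'(\langle p_m,x\rangle)\Big)\frac{\langle\zeta_\ell^\perp,x\rangle}{\sqrt D}+\sum_j\frac{\xi_1'(\langle x_{j-1},x\rangle)}{\sqrt{\xi_1'(\|x_{j-1}\|^2)}}\,\frac{\langle\hat g_j,x\rangle}{\sqrt N}.$$
The first term tends to $\mathbb E[VX]$. In the limit, row $\ell$ of $\beta$ takes the last successive difference and divides by $\sigma_\ell$, so the inner sum in the second term tends to $\sigma_\ell$. That term thus tends to $\mathbb E[X\,B(\xi_0'(t^{K-1}))]$, computed for one pixel. This is the second term of (9), because $X$ is independent of the increment of $B$ after time $\xi_0'(\tau_{K-1})$. By (10), the third term tends to the third term of (9).

**Finite differences.** Add private $\mathcal N(0,D^{-2})$ noise to each $G_a$ and renormalize it to unit variance. The answers remain independent standard normals, and the last term of $\hat F$ changes by a factor $1+o(1)$.

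For fixed $D$ and $G$, difference quotients converge uniformly to the directional derivatives. So the noisy answers based on derivatives and those based on difference quotients can be coupled to agree with probability tending to one as the step size tends to zero. We take a small enough step size for each $D$. Each probe then costs one query, and each step costs one more for $f(x_{j-1})$. ∎

### A.4 Proof of Theorem 3

Fix the private randomness at a value for which the success probability is at least its average. A query of $f$ is determined by one measurement of each type, and a surrogate evaluation by $D+1$ measurements of type $0$. We orthonormalize the measurements and pad with dummy ones, along extra coordinates of $\mathcal H_0$ on which $\varphi$ vanishes. We may then assume that there are exactly $n=(D+1)k+2q$ measurements, at most $q$ of them of type $1$.

Fix $\eta>0$. By (8), the event $\mathcal E=\{\hat F\ge m-\eta\}$ has probability $e^{-o(N)}$. **From now on we condition on $\mathcal E$**, so that $\mathbb E\hat F\ge m-\eta$. Put $\omega=(N(k+1))^{-1/2}$. Then
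$$1/\omega=o(N),\qquad (k+1)\omega\to0,\qquad \sum_j\rho_j^2\le C(k+1).\tag{11}$$

We first reveal a little side information that keeps the covariance of the output small at all times. This lets us linearize the loss and reduce to a single random pixel, to which we apply recursion (3).

**Lemma 2.** *On an enlarged probability space there is a filtration $(\mathcal G_j)_{j=0}^n$, with $G_j$ measurable in $\mathcal G_j$, such that $\operatorname{Cov}(x\mid\mathcal G_j)\preceq\omega\mathbf I$ for all $j$. There are also standard normal variables $Z_j$, measurable in $\mathcal G_j$ and independent of $\mathcal G_{j-1}$, with $\mathbb E\sum_j(G_j-Z_j)^2=o(N)$.*

*Proof.* Reveal $G_1,G_2,\dots$ in order. Before $G_1$ and after each $G_j$, repeat the following operation.

Let $M$ be the conditional mean of $x$ given everything revealed. Let $\lambda$ be the top eigenvalue of its conditional covariance, with unit eigenvector $e$. If $\lambda\le\omega$, stop. Otherwise reveal a random sign whose mean, given $G_1,\dots,G_n$ and the earlier signs, is $\langle x-M,e\rangle/2\in[-1,1]$.

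Given the revealed history, this sign is fair, and it moves $M$ by $\pm\lambda e/2$. A sign with mean $b$ has KL divergence at most $b^2$ from a fair sign. So the conditional mutual information between the sign and $(G_1,\dots,G_n)$ is at most $\lambda/4\le\|\lambda e/2\|^2/\omega$.

The squared increments of the martingale $M$ sum to at most $1$ in expectation. Hence the expected number of signs is finite, and their total information is at most $1/\omega$.

Let $S_j$ be the string of signs drawn after $G_j$, and let $\mathcal G_j=\sigma(S_0,G_1,S_1,\dots,G_j,S_j)$. By the chain rule,
$$
\begin{aligned}
\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G_j\mid\mathcal G_{j-1})\,\big\|\,\mathcal N(0,1)\big)
&=\log\frac1{\Pr[\mathcal E]}+\sum_jI(G_j;S_{<j}\mid G_{<j})\\
&=\log\frac1{\Pr[\mathcal E]}+\sum_iI(G_{>i};S_i\mid G_{\le i},S_{<i}).
\end{aligned}
$$
The last sum is at most $1/\omega$, so the total is $o(N)$.

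Let $Z_j$ be the image of $G_j$ under the increasing map that sends its conditional law given $\mathcal G_{j-1}$ to $\mathcal N(0,1)$. Talagrand's inequality [18] states that the mean squared displacement of this map is at most twice the KL divergence. This proves the lemma. ∎

Write $\mathbb E_j$ for conditional expectation given $\mathcal G_j$, and set
$$M_j=\mathbb E_jx\in\mathcal X,\qquad \Delta_j=M_j-M_{j-1},\qquad d_j(y)=\nabla_y\langle h_j,\varphi(y)\rangle,\qquad b_j=d_j(M_{j-1}).$$
The quantities $h_j,\rho_j,b_j$ are measurable in $\mathcal G_{j-1}$, and $\|b_j\|\le C$.

**Lemma 3.** *We have $\mathbb E\hat F=\mathbb E\big[\langle v,x\rangle/\sqrt D+\sum_j\rho_jZ_j\langle b_j,x\rangle\big]+o(1)$.*

*Proof.* By Lemma 2, Cauchy–Schwarz and Bessel's inequality, replacing $G_j$ by $Z_j$ in (8) changes $\mathbb E\hat F$ by $o(1)$.

Let $R_j=\mathbb E_j\varphi(x)-\varphi(M_j)$, and let $\mathrm{Rem}_j=\varphi(M_j)-\varphi(M_{j-1})-\partial_{\Delta_j}\varphi(M_{j-1})$. Since $Z_j$ is centered given $\mathcal G_{j-1}$,
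$$\mathbb E\big[\rho_jZ_j\langle h_j,\varphi(x)\rangle\big]=\mathbb E\Big[\rho_jZ_j\big(\langle b_j,x\rangle+\langle h_j,\mathrm{Rem}_j\rangle+\langle h_j,R_j-\mathbb E_{j-1}R_j\rangle\big)\Big].$$
We bound the sums of the last two terms.

We have $\|\mathrm{Rem}_j\|\le C\|\Delta_j\|^2\le C$ and $\mathbb E\sum_j\|\Delta_j\|^2\le1$. The steps with $|Z_j|\le\rho_j^{-1/2}$ therefore contribute at most $CN^{-1/4}$. By the eleventh Gaussian moment, the other steps contribute at most $C\,\mathbb E\sum_j\rho_j^6\le C(n/D^3+q/N^3)=o(1)$.

For the last term, consider the function
$$y\mapsto\langle R_{j-1},\varphi(y)\rangle=\mathbb E_{j-1}\xi(\langle x,y\rangle)-\xi(\langle M_{j-1},y\rangle)$$
on the unit ball. Its second derivative along a unit vector $u$ is the Jensen gap of the polynomial $\xi''(a)b^2$ at $(a,b)=(\langle x,y\rangle,\langle x,u\rangle)$. Both arguments lie in $[-1,1]$ and have conditional variance at most $\omega$, so the gap is at most $C\omega$ in absolute value. Taylor's theorem gives
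$$|\langle R_{j-1},\mathrm{Rem}_j\rangle|\le C\omega\|\Delta_j\|^2 .$$
Since $\mathbb E_{j-1}R_j=R_{j-1}-\mathbb E_{j-1}\mathrm{Rem}_j$, we obtain
$$\mathbb E\|R_j-\mathbb E_{j-1}R_j\|^2\le\mathbb E\|R_j\|^2-\mathbb E\|R_{j-1}\|^2+C\omega\,\mathbb E\|\Delta_j\|^2 .$$
As $R_n=0$, the left sides sum to at most $C\omega$. By Cauchy–Schwarz and (11), the last term contributes at most $C\sqrt{(k+1)\omega}=o(1)$. ∎

**Lemma 4.** *For each unit vector $h$ there are numbers $\chi_i(h)\ge0$, with $\sum_{i\le D}\chi_i(h)\le C$, that have the following property. If a random point $y$ of the unit ball has mean $M$ and covariance at most $\omega\mathbf I$, then*
$$\mathbb E\,\langle h,\partial_i\varphi(y)-\partial_i\varphi(M)\rangle^2\le\omega\,\chi_i(h).$$

*Proof.* The quantity $\langle h,\partial_i\varphi(y)\rangle$ is a combination of boundedly many terms. Each is a tensor component of $h$ with one index fixed to $i$ and all other indices contracted with $y$.

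Replace the copies of $y$ by $M$ one at a time. Each difference is a slice of $h$, contracted with $y-M$ in one slot and with vectors of norm at most $1$ in the others. Its absolute value is at most the Frobenius norm of the slice contracted with $y-M$ alone. The second moment of that norm is at most $\omega$ times the squared norm of the slice. For each component and slot, the squared norms of the slices sum over $i$ to at most $1$. ∎

**Reduction to one pixel.** Add a step $n+1$ that rounds $x$ to a random vertex $M_{n+1}$ of $\mathcal X$ with conditional mean $x$. Let $I$ be an independent uniform pixel, adjoined to every $\mathcal G_j$, and denote coordinates by superscripts. Set
$$X=\sqrt D\,M_{n+1}^I,\qquad X_j=\sqrt D\,M_j^I,\qquad g_j=\rho_j\sqrt D\,b_j^I .$$
Lemma 3 now reads
$$\mathbb E\hat F=\mathbb E\Big[X\Big(v^I+\sum_{j\le n}g_jZ_j\Big)\Big]+o(1).\tag{12}$$

Fix $K$. For $\ell<K$, let $T_\ell$ be the first $j$ with $\|M_j\|^2\ge\tau_\ell$, and let $T_K=n+1$. Step $j$ belongs to round $\ell(j)=\ell$ if $T_\ell<j\le T_{\ell+1}$. This is decided by $\mathcal G_{j-1}$, and
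$$\mathbb EX_{T_\ell}^2\ge\tau_\ell,\qquad \max_{i<j}\|M_i\|^2\le\tau_{\ell(j)}+1/K .\tag{13}$$

**Lemma 5.** *There are $\mathcal G_{j-1}$-measurable weights $u_j$ with $\mathbb E\sum_j(g_j-u_j)^2\le C/K+o(1)$ such that*
$$\sum_{i\le j,\ \mathrm{type}\ 0}u_i^2\le\xi_0'(\tau_{\ell(j)})\ \text{ for all } j,\qquad \mathbb E\sum_{\mathrm{type}\ 1}\frac{u_j^2}{\xi_1'(\tau_{\ell(j)})}\le\theta .\tag{14}$$
*A weight of type $1$ vanishes whenever its denominator does.*

*Proof.* **Type 1.** Put $u_j=g_j\min\big(1,\sqrt{\xi_1'(\tau_{\ell(j)})}/\|b_j\|\big)$. The average of $g_j^2$ over $I$ is $\|b_j\|^2/N$. This gives the second bound in (14), and also
$$\mathbb E\sum_{\mathrm{type}\ 1}(g_j-u_j)^2\le\frac1N\,\mathbb E\sum_{\mathrm{type}\ 1}\big(\|b_j\|^2-\xi_1'(\tau_{\ell(j)})\big)_+ .\tag{15}$$

Let $t=\|M_{j-1}\|^2$. By (7), the part of $b_j$ orthogonal to $M_{j-1}$ has squared norm at most $\xi_1'(t)$, and $\|b_j\|^2\le\xi_1'(t)+Ct$. Therefore
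$$\|b_j\|^2-\xi_1'(t)\le\min\{\langle b_j,M_{j-1}\rangle^2/t,\ Ct\}\le C|\langle b_j,M_{j-1}\rangle| .$$
By Lemmas 2 and 4, $\langle b_j,M_{j-1}\rangle$ differs from $\langle d_j(x),x\rangle$ by at most $C\sqrt\omega$ in conditional $L^2$ norm. Bessel's inequality gives $\sum_j\langle d_j(x),x\rangle^2\le C$. So the expected sum of $|\langle b_j,M_{j-1}\rangle|$ over steps of type $1$ is at most $C(q\sqrt\omega+\sqrt q)=o(N)$. Together with (13), this bounds (15) by $C/K+o(1)$.

**Type 0.** Define
$$L_j=\sum_{i\le j,\ \mathrm{type}\ 0}g_i^2,\qquad e_j=\max_{i\le j}\big(L_i-\xi_0'(\tau_{\ell(i)})\big)_+,\qquad e_0=0 .$$
We have $0\le e_j-e_{j-1}\le L_j-L_{j-1}$. Let $u_j$ have the sign of $g_j$, with $u_j^2=g_j^2-(e_j-e_{j-1})$. Then the first bound in (14) holds, and $\sum_{\mathrm{type}\ 0}(g_j-u_j)^2\le e_n$. It remains to show that $\mathbb Ee_n\le C/K+o(1)$.

Let $T\le n$ be a stopping time, which may depend on $I$. On the event $\{T\ge j-1\}$, the point $M_T$ has conditional mean $M_{j-1}$ and conditional covariance at most $\omega\mathbf I$ given $\mathcal G_{j-1}$. So by Lemma 4, the quantity
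$$\mathrm{err}_T^2=\sum_{j\le\min(T+1,n),\ \mathrm{type}\ 0}\big(b_j^I-d_j(M_T)^I\big)^2$$
has expectation at most $C\omega n/D=o(1)$. By Bessel's inequality and (7),
$$\sum_{\mathrm{type}\ 0}\big(d_j(M_T)^I\big)^2\le\|\partial_I\varphi_0(M_T)\|^2\le\xi_0'(\|M_T\|^2)+C/D .$$
Consequently
$$\sqrt{L_{\min(T+1,n)}}\le\sqrt{\xi_0'(\|M_T\|^2)+C/D}+\mathrm{err}_T .\tag{16}$$

Let $T^*$ be the first $j\le n$ with $L_j>\xi_0'(\max_{i<j}\|M_i\|^2)+1/K$, or $n+1$ if there is none. Since $L_j$ is measurable in $\mathcal G_{j-1}$, the time $T^*-1$ is a stopping time. Applying (16) to it shows that $\Pr[T^*\le n]\to0$.

Applying (16) with $T=n$ gives $L_n\le C+2\,\mathrm{err}_n^2$, so $\mathbb E[L_n;\,T^*\le n]\to0$. We always have $e_n\le L_n$. On the event $\{T^*>n\}$, (13) gives $e_n\le C/K$. This proves the lemma. ∎

**Applying the recursion.** Since $|X|\le1$ and the $Z_j$ are martingale differences, (12) and Lemma 5 give
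$$\mathbb E\hat F\le\mathbb E\Big[X\Big(v^I+\sum_ju_jZ_j\Big)\Big]+C/\sqrt K+o(1).\tag{17}$$
Fix $\gamma$ and $\nu$. Let a state $y$ start at $v^I$, add $z_\ell=2\gamma_\ell X_{T_\ell}$ at time $T_\ell$, and add $u_jZ_j$ at step $j$. Call its final value $y_*$. We have $\mathbb E[Xz_\ell]=2\gamma_\ell\mathbb EX_{T_\ell}^2$. So by (13), the expectation on the right of (17) is at most
$$\mathbb E|y_*|-\sum_\ell\frac{\mathbb Ez_\ell^2}{4\gamma_\ell}-\sum_\ell\gamma_\ell\tau_\ell .\tag{18}$$

Put $\Psi_\ell=\mathsf Q_{\kappa_\ell}\Phi_{\ell+1}$. During round $\ell$, let $a$ be $\xi_0'(\tau_\ell)$ minus the sum of $u_j^2$ over all steps of type $0$ made so far. By (14), $a\ge0$. We track the potential $\mathsf H_a\Psi_\ell(y)$.

- A step of type $0$ leaves its conditional expectation unchanged.
- A step of type $1$ raises its conditional expectation by at most $u_j^2/(4\kappa_\ell)$, because $\mathsf H_a\Psi_\ell(y)-y^2/(4\kappa_\ell)$ is concave.
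- On entering round $\ell\ge1$, it rises by at most $z_\ell^2/(4\gamma_\ell)$, because
$$\mathsf H_a\Psi_{\ell-1}(y)\ge\mathsf H_a\Phi_\ell(y)\ge\mathsf H_{a+a_\ell}\Psi_\ell(y+z_\ell)-\frac{z_\ell^2}{4\gamma_\ell}.$$

The potential starts at no more than $\Phi_0(v^I)+z_0^2/(4\gamma_0)$, and it ends at no less than $|y_*|$. By (14), the steps of type $1$ add at most $\nu\theta$ in expectation. So (18) is at most
$$\mathbb E\Phi_0(v^I)+\nu\theta-\sum_\ell\gamma_\ell\tau_\ell .$$
Since $\Phi_0$ is $1$-Lipschitz, $\mathbb E\Phi_0(v^I)\to\mathbb E\Phi_0(V)$. Taking the infimum over $\gamma,\nu$ gives $m-\eta\le\mathcal P_K(\theta)+C/\sqrt K$. As $\eta$ was arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 1

By Theorems 2 and 3, the value of every feasible strategy, with any number of rounds, is at most $\mathcal P_K+C/\sqrt K$ for every $K$. With Lemma 1, this gives $\mathcal P\le\mathcal P_K+C/\sqrt K$, and it shows that
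$$\mathcal P(\theta)=\sup\{\text{values of feasible strategies}\}.\tag{19}$$
Part (a) now follows from Theorem 2.

If part (b) failed for some $\eta$, letting $c\to0$ would give a sequence of attacks as in Theorem 3 with $m=\mathcal P+\eta$. Then $\eta\le C/\sqrt K$ for every $K$, which is impossible. ∎

### A.6 Proof of Theorem 4

We use (19). For a feasible strategy with $\xi_0=0$, a query step satisfies
$$\mathbb E[u_jZ_jX]=\mathbb E[u_jZ_j(X_j-X_{j-1})]\le\sqrt{\xi_1'(t_{j-1})(t_j-t_{j-1})\,\mathbb Ew_j^2}.$$
By Cauchy–Schwarz and the convexity of $\xi_1$, the value is at most
$$\mathbb E[VX_0]+\sqrt{\theta(\xi_1(1)-\xi_1(t_0))}.\tag{20}$$
The point $\operatorname{clip}(V/c)$ maximizes $Vy-cy^2/2$ over $y\in[-1,1]$. If $0<t_0<\Pr[V\ne0]$, choose $c$ with $\mathbb E\operatorname{clip}(V/c)^2=t_0$. Then $\mathbb E[VX_0]\le\mathbb E[V\operatorname{clip}(V/c)]$, so (20) is at most the right side of (5). The remaining cases follow by letting $c\to0$ or $c\to\infty$.

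For the reverse inequality, start a Brownian motion $B$ at $X_0=\operatorname{clip}(V/c)$, and let $\sigma$ be the time at which it reaches $\pm1$. The function $t(u)=\mathbb EB_{u\wedge\sigma}^2$ is continuous and increases from $t_0$ to $1$. Start round $\ell$ when $t(u)$ first reaches $\tau_\ell$. End the last round at a large time $\bar u$, and output $X=B_{\bar u\wedge\sigma}$.

Divide each round into short intervals $[u,u']$. For each interval make a query step whose $Z_j$ is the normalized Brownian increment, with
$$w_j=\lambda\sqrt{\xi_1'(\tau_\ell)(u'-u)}\ \mathbf 1\{\sigma>u\},$$
where $\lambda>0$ is a constant. This step adds $\lambda\,\xi_1'(\tau_\ell)(t(u')-t(u))$ to the value and $\lambda^2\xi_1'(\tau_\ell)(u'-u)\Pr[\sigma>u]$ to the cost.

Let the mesh tend to $0$, and then let $\bar u,K\to\infty$. Writing $J=\xi_1(1)-\xi_1(t_0)$, the value tends to $\mathbb E[VX_0]+\lambda J$ and the cost tends to $\lambda^2J$. Letting $\lambda^2J$ increase to $\theta$ proves (5). If $J=0$, no queries are needed.

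Now let $\xi_1(t)=t$, and let $c$ be as in (6). Then (20) is at most
$$\frac\theta{2c}+\frac c2+\mathbb E\Big[VX_0-\frac c2X_0^2\Big].$$
This is largest at $X_0=\operatorname{clip}(V/c)$. For that choice $1-t_0=\theta/c^2$, so the bound equals (20), and both equal $\mathbb E\max(|V|,c)$. ∎

### A.7 Proof of Proposition 1

In the linear model, $r(x)=\langle z,x\rangle/\sqrt D$ with $z\sim\mathcal N(0,\mathbf I_D)$. Suppose that the attack observes only $\mathbf Pz$, where the orthogonal projection $\mathbf P$ is independent of $z$. Its best output follows the signs of $v+\sqrt{D/N}\,\mathbf Pz$, and has expected value of $f/\alpha$ equal to
$$\frac1D\sum_i\mathbb E\Big|v_i+\sqrt{D\mathbf P_{ii}/N}\,\zeta\Big| .\tag{21}$$

For a uniformly random $q$-dimensional subspace, $\mathbf P_{ii}$ has mean $q/D$ and variance at most $2q/D^2$. Adding $v$ to the subspace increases each $\mathbf P_{ii}$, and increases their sum by at most $1$. So the average over $i$ of $\mathbb E|D\mathbf P_{ii}/N-\theta|$ tends to $0$, and (21) tends to $\mathbb E|V+\sqrt\theta\,\zeta|$.

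As $c\to0$, we have $\mathbb E(c^2-V^2)_+\sim\frac43p(0)c^3$ and $\mathbb E(c-|V|)_+\sim p(0)c^2$. With (6), this gives the first asymptotic formula. The function $y\mapsto\mathbb E|y+\sqrt\theta\,\zeta|-|y|$ is nonnegative, has integral $\theta$, and has Gaussian tails on the scale $\sqrt\theta$. This gives the second.

If $v=0$, then (6) gives $\mathcal P=\sqrt\theta$. For any non-adaptive attack $\operatorname{Tr}\mathbf P\le q$, and Jensen's inequality bounds (21) by $\sqrt{2\theta/\pi}$. ∎
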